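# Constrained Collusion Among Many Eavesdroppers: A Universal Rate Bound and the Collapse of Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study wiretap channels of blocklength $n$ whose $k$ eavesdroppers know the code and collude over noiseless links, on a fixed schedule, during or after the transmission. For every memoryless channel, however the observations are correlated, a total exchange of $nC$ bits lowers the strong secrecy capacity by at most $C$. This holds for fixed $k$, and for $k=o(n/\log n)$ when the individual channels come from a fixed finite family. It can fail for $k=n+1$. On the Gaussian channel, $O(n)$ eavesdroppers with a common noise and distinct gains defeat every code while each receives only $O(\log n)$ bits. For $2^{n\kappa}$ eavesdroppers with independent noises, equal gains and a positive limit on each one's incoming rate, we find the secrecy capacity for every $\kappa>0$ except one critical value, where it drops abruptly to zero.

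## I. Introduction

In Wyner's wiretap channel [1], a transmitter uses randomized coding to hide a message from a computationally unbounded eavesdropper who knows the code. The secrecy capacity is known for discrete memoryless channels [2] and for Gaussian channels [3]. With several eavesdroppers, most work takes one of two extreme positions. Either they do not communicate, which gives the compound wiretap channel [4], or they pool all their observations, which is called *perfect collusion* [5], [6].

Mirmohseni and Papadimitratos [7] observed that collusion consumes communication resources, and introduced *constrained collusion*. For two eavesdroppers they gave a secure rate whose penalty resembles the cut-set bound of a relay channel. They concluded that perfect collusion overestimates eavesdroppers who do not jam. Their motivation was that perfect collusion becomes prohibitive as the number of eavesdroppers grows. Is slow collusion, then, always weak collusion, whatever the channel and however many eavesdroppers take part?

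An eavesdropper that receives $b$ bits gains at most $b$ bits of information. This does not answer the question, because the eavesdroppers choose their protocol after seeing the code, and those $b$ bits might be bits of the message. The analysis in [7] averages over a random codebook. We need one code that withstands every protocol, including protocols designed for it.

Strong soft-covering lemmas permit union bounds over large families of eavesdroppers [8], but in general there are too many protocols to apply them directly. Leakage-resilient secret sharing handles interactive collusion [9], [10], but there the designer chooses the shares. Here the channel chooses them.

### A. Our Contributions

We take the orthogonal model of [7] with noiseless collusion links and $k$ eavesdroppers, and allow collusion to continue after the transmission. The *traffic* of a protocol is the total number of bits delivered. Its *load* is the largest number received by one eavesdropper. Let $C_0$ be the secrecy capacity without collusion.

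1. **Each bit of traffic costs at most one secret bit** (Theorem 1). Against traffic $nC$, every rate below $C_0-C$ is achievable with strong secrecy. The alphabets and the correlation are arbitrary, and no formula for $C_0$ is needed. The number of eavesdroppers may grow as $o(n/\log n)$ if their individual channels come from a fixed finite family. The bound is attained with two eavesdroppers and can fail with $n+1$.

2. **Linearly many Gaussian eavesdroppers can destroy secrecy** (Theorem 2). If they share one noise and have distinct gains, $O(n)$ of them defeat every code with load $O(\log n)$, however weak each one is. By Theorem 1, no correlation lets $o(n/\log n)$ of them do so at this load.

3. **Independent noises postpone the collapse to an exact exponential threshold** (Theorem 3). With equal gains, $2^{n\kappa}$ eavesdroppers and load $nC$, where $0<C<C_0$, the secrecy capacity is $C_0-C$ for $0<\kappa<\kappa^*$ and zero for $\kappa>\kappa^*$. The exponent $\kappa^*$ is explicit.

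Several ideas come from other areas. Barkol, Ishai and Weinreb [11] fixed one party's share of each secret to reduce a secret-sharing question to multiparty communication complexity; see also [12]. We turn that reduction into a rate-optimal coding argument by matching the fixed observations to the protocol, in the analysis only. Random hashing with a union bound is standard in deterministic extraction [13]. Interpolation along a line comes from instance hiding and private information retrieval [14], [15], and we show that it applies to every Gaussian decoder. Rejection sampling is a standard means of channel simulation [16].

Section II sets up the model. Sections III and IV treat general and Gaussian channels, and Section V concludes.

## II. Channel Model and Preliminaries

Logarithms are to base 2, $[K]=\{1,\dots,K\}$, and $\theta(s)=\frac12\log(1+s)$. We write $H_2$ for binary entropy and $|x|$ for the Euclidean norm. Distances between probability laws are total variation distances. Alphabets are standard Borel spaces.

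The channel $p(y,z_1,\dots,z_k|x)$ is memoryless. The legitimate receiver observes $Y^n$, and eavesdropper $j$ observes $Z_j^n$. Codewords may be subject to an additive cost constraint that has a zero-cost symbol.

**Definition 1.** A code of length $n$ and rate $R$ has a uniform message $M$ of $\lceil nR\rceil$ bits, a randomized encoder and a decoder. Its average error probability is $P_e$. A *collusion protocol* consists of:

1. a common random variable $\omega$, independent of the message, the encoder and the channel;
2. a fixed schedule of $T$ steps, each naming a sending and a receiving eavesdropper;
3. for each step, one bit, which is a function of the sender's observation, the bits it has received so far, and $\omega$.

If eavesdropper $j$ receives $b_j$ bits, the traffic is $T=\sum_j b_j$ and the load is $\max_j b_j$. Its *view* $V_j$ consists of $Z_j^n$, its received bits and $\omega$.

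**Definition 2.** A rate is achievable against a class of protocols if there are codes of that rate with $P_e\to0$ and $\sup\max_j I(M;V_j)\to0$, where the supremum is over the class. The secrecy capacity is the supremum of the achievable rates.

*Remark 1.* The protocol may depend on the code. In [7], leakage $o(n)$ is tolerated and collusion stops with the last channel use. For noiseless links, our achievability results also hold under those conventions. Our attacks do use the freedom to collude afterwards.

The Gaussian model is

$$Y^n=X^n+G_0,\qquad Z_j^n=h_jX^n+G_j,\qquad |X^n|^2\le nS, \tag{1}$$

where $0<h_j\le h<1$ and each noise vector is $\mathcal N(0,I_n)$. The tuple of noises is i.i.d. over time, but its components may be dependent. Put $S_e=h^2S$. The secrecy capacity against one eavesdropper of gain $h$ is $\theta(S)-\theta(S_e)$ [3].

Both coding theorems hash a base code whose index $U$ is uniform on a set $\mathcal U$ of size $N$. Let $\mathcal G$ be a finite family of maps on $\mathcal U$, each taking at most $J$ values. Call $F:\mathcal U\to[K]$ *$\eta$-good* for $\mathcal G$ if, for every $g\in\mathcal G$, the law of $(F(U),g(U))$ is within $\eta$ of $\mathrm{unif}_K\times P_{g(U)}$.

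**Lemma 1.** If $\log|\mathcal G|+KJ\le N\eta^2$, a uniformly random $F$ is $\eta$-good with probability at least $1-2^{-N\eta^2}$.

*Proof:* Fix $g$ and $A\subseteq[K]\times g(\mathcal U)$. The probability over $U$ that $(F(U),g(U))\in A$ is an average of $N$ independent indicators, with mean $(\mathrm{unif}_K\times P_{g(U)})(A)$. By Hoeffding's inequality, it exceeds this mean by $\eta$ with probability at most $2^{-2N\eta^2}$. There are at most $|\mathcal G|2^{KJ}$ pairs $(g,A)$. ∎

The *hashed code* has $K=2^{\lceil nR\rceil}$ messages. To send $m$, it transmits a uniform index from $F^{-1}(m)$, or any index if that set is empty. The receiver decodes the index and applies $F$.

Suppose that, for uniform $U$, the law of $(F(U),V_j)$ is within $\Delta\le1/8$ of $\mathrm{unif}_K\times\mu$ for some $\mu$. Making the message exactly uniform changes the joint law by at most $\Delta$. Hence $(M,V_j)$ is within $4\Delta$ of the product of its marginals, and continuity of entropy gives

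$$P_e\le P_e^{\rm base}+\Delta,\qquad I(M;V_j)\le4\Delta\log K+H_2(4\Delta). \tag{2}$$

The families $\mathcal G$ arise as follows. Suppose the observation of each eavesdropper $j$ is a function of an index $\pi_j(u)$ that takes $N_j$ values, with $N_j2^{b_j}\le D$. Each step of a deterministic protocol is then specified by a sender, a receiver and a truth table of at most $D$ bits. The view of eavesdropper $i$ is a function of

$$g(u)=(\pi_i(u),\text{ bits received by }i),$$

which takes at most $N_i2^{b_i}$ values. If the maps $\pi_j$ are determined by $i$ and the schedule, the family of all such $g$, over all $i$ and all protocols of traffic at most $T$, satisfies

$$\log|\mathcal G|\le\log\big(k(T+1)\big)+T(2\log k+D). \tag{3}$$

## III. General Memoryless Channel

Fix the legitimate channel and a finite family $\mathcal W$ of channels with the same input alphabet. Let $C_0$ be the secrecy capacity against one non-colluding eavesdropper for each member of $\mathcal W$.

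Call a joint channel *admissible* if it has the given legitimate marginal and each eavesdropper's marginal is a member of $\mathcal W$ or a degraded version of one. For a single channel with fixed $k$, take $\mathcal W$ to be its $k$ eavesdropper marginals.

**Theorem 1.** Let $C\ge0$, $0<R<C_0-C$ and $k=k_n=o(n/\log n)$. Then $R$ is achievable against all protocols of traffic at most $nC$. One sequence of codes works uniformly for all admissible memoryless channels with $k_n$ eavesdroppers.

*Proof:* The idea is to simulate the channel so that each eavesdropper's observation ignores slightly more of the codeword index than that eavesdropper later receives in bits. This leaves few enough protocols for Lemma 1.

*Codebook generation:* Choose $R_1$ with $R+C<R_1<C_0$. There is a $\gamma>0$ such that, for all large $m$, some code of length $m$ with $q=2^{\lceil mR_1\rceil}$ messages has two properties:

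* its maximal error probability is at most $2^{-m\gamma}$;
* for each $W\in\mathcal W$ there is a law $\mu_W$ such that, for every message, the output of $W^m$ is within $2^{-m\gamma}$ of $\mu_W$.

This is standard. By the definition of $C_0$ and Fano's inequality, the message $A$ of some code of fixed length $\ell$ satisfies $I(A;Y^\ell)-\max_W I(A;Z_W^\ell)>\ell R_1$. Regard $A$ as the finite input of a new memoryless channel. Random wiretap coding on it gives exponentially small average error and average distance for each $W$ [17]. Add these finitely many quantities and discard the worse half of the messages.

The second property passes to degraded channels. We write $\mu_j$ for the resulting law at eavesdropper $j$.

Take $m=\lceil\sqrt{n\log n/k}\,\rceil$, so that

$$m/\log n\to\infty,\qquad km/n\to0. \tag{4}$$

Put $L=\lfloor n/m\rfloor$, $\mathcal U=[q]^L$ and $N=q^L=2^{nR_1+o(n)}$.

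*Encoding and decoding:* The base code sends $u=(u_1,\dots,u_L)$ by $L$ independent uses of the short code, padded with zero-cost symbols. Its error probability is at most $L2^{-m\gamma}$. We use its hashed code, with $F$ chosen below.

*Analysis of information leakage:* Fix an admissible channel, a protocol and a target eavesdropper $i$. By a fixed rule depending only on the schedule, choose disjoint sets $I_1,\dots,I_k\subseteq[L]$ with

$$|I_j|=\lceil b_j/\log q\rceil+1.$$

This is possible for large $n$, since $C<R_1$ and (4) give $\sum_j|I_j|\le nC/\log q+2k\le L$. For $j\ne i$, say that $j$ *owns* the blocks in $I_j$. Eavesdropper $i$ owns all other blocks.

Simulate block $t$, with owner $j$, as follows. Draw $\zeta_t\sim\mu_j$, independently of $u$, and give it to $j$ as its observation. Draw the other eavesdroppers' observations from their true conditional law, given $u_t$ and given that $j$ observed $\zeta_t$. This second draw is a measurable function of $u_t$, $\zeta_t$ and an independent uniform variable.

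Let $\xi$ collect all the $\zeta_t$, the uniform variables and the outputs during padding. Its law does not depend on $u$. In each block only the owner's marginal has been changed. So, for every $u$, the simulated observations are jointly within $L2^{-m\gamma}$ of the true ones.

Now fix $\xi$ and $\omega$. For $j\ne i$, the observation of $j$ depends only on $\pi_j(u)=(u_t)_{t\notin I_j}$. Therefore

$$N_j2^{b_j}=Nq^{-|I_j|}2^{b_j}\le N/q.$$

The observation of $i$ depends only on $\pi_i(u)=(u_t)_{t\in\bigcup_{j\ne i}I_j}$. Therefore

$$N_i2^{b_i}\le2^{\sum_jb_j}q^{2k}\le2^{nC}q^{2k}=:J.$$

By (4), $KJ=2^{n(R+C)+o(n)}\le N/q$ for large $n$.

The maps $\pi_j$ depend only on $i$ and the schedule, and not on the channel, $\xi$ or $\omega$. Thus a single family $\mathcal G$ covers all cases. Applying (3) with $D=N/q$ gives

$$\log|\mathcal G|+KJ=O(nN/q).$$

By (4), $q$ grows faster than every power of $n$. Lemma 1 with $\eta=q^{-1/4}$ therefore supplies an $\eta$-good $F$.

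For every $(\xi,\omega)$, the simulated view of $i$ is a function of $g(U)$ for some $g\in\mathcal G$. Averaging over $(\xi,\omega)$ and returning to the true channel, we may apply (2) with $\Delta=\eta+L2^{-m\gamma}$. This decays faster than every power of $n$, uniformly in the channel, the protocol and $i$. ∎

*Remark 2.* The loss $C$ cannot be reduced in general. Let $X$ be binary, $Y=X$, $Z_1=X\oplus B$ and $Z_2=B$, with $B$ a fair bit. Then $C_0=1$. For $C\le1$, sending $\lfloor nC\rfloor$ coordinates of $Z_2^n$ gives $H(X^n|V_1)\le n-\lfloor nC\rfloor$. Fano's inequality then forces $R\le1-C$.

*Remark 3.* For fixed $k$, load $nC$ implies traffic at most $knC$. The secrecy capacity of every memoryless channel is therefore continuous at zero collusion rate, under either constraint.

The range of $k$ in Theorem 1 is optimal up to a logarithmic factor. The next example adapts [14].

**Proposition 1.** For every $r\ge2$ and every $n$, there is a discrete memoryless channel with input alphabet $[r]$, $Y=X$ and $k=n+1$ such that:

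* each $Z_j$ is independent of $X$, so $C_0=\log r$;
* for every Boolean function $f$, a protocol of traffic $n$ and load $1$ lets one eavesdropper compute $f(X^n)$.

*Proof:* Take a finite field $\mathbb F$ of characteristic 2 with distinct nonzero elements $t_1,\dots,t_k$. Let $e_x\in\mathbb F^r$ be the $x$th unit vector, and put $Z_j=e_X+t_jB$ with $B$ uniform on $\mathbb F^r$. Each $Z_j$ is uniform.

The polynomial

$$p(v_1,\dots,v_n)=\sum_{x^n}f(x^n)\prod_{l=1}^n v_{l,x_l}$$

has degree at most $n$. Interpolation at $t=0$ gives $f(X^n)=\sum_j\lambda_jp(Z_j^n)$, where the $\lambda_j$ depend only on the $t_j$. Apply an $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that sends 1 to 1. Then $f(X^n)$ is the parity of $k$ locally known bits. Passing the running parity along a chain takes $n$ steps. ∎

Taking $f$ to be the first bit of the decoded message defeats every reliable code. For $r\ge3$ and $C=1$, the conclusion of Theorem 1 thus fails at $k=n+1$.

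## IV. Gaussian Channel

We now consider (1), with $C_0=\theta(S)-\theta(S_e)$. Every eavesdropper's marginal is a degraded version of the channel of gain $h$. Since traffic is at most $k$ times load, Theorem 1 gives the following.

**Corollary 1.** If $k=o(n/\log n)$ and the load is $O(\log n)$, every rate below $C_0$ is achievable, whatever the dependence among the noises.

With slightly more eavesdroppers, a common noise reverses this conclusion. Such a noise idealizes eavesdroppers that are limited by a single interferer.

**Theorem 2.** Suppose $G_1=\dots=G_k$ and the gains $h_j$ are distinct. Put $d=\lceil6nS\rceil+8$.

(a) If $k\ge d+1$, then for every code and every message bit, a protocol of load $\lceil\log(d+1)\rceil+4$ lets one eavesdropper recover that bit with error probability at most $3P_e$. In particular, the secrecy capacity is zero at this load.

(b) If $k>(d+1)\lceil\log n\rceil$, then for all $R,C>0$, every sequence of rate-$R$ codes with $P_e\to0$ leaks $\Omega(n)$ bits under protocols of load $nC$.

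*Proof:* The legitimate receiver's own noise makes its average decision close to a polynomial of degree $O(n)$. The eavesdroppers evaluate this polynomial by interpolation.

Let $\mathcal D\subseteq\mathbb R^n$ be the set on which the decoder declares the chosen bit $M_1$ to be 1. With $G\sim\mathcal N(0,I_n)$, put

$$\phi(x)=\Pr(x+G\in\mathcal D)=\mathbb E\big[1_{\mathcal D}(G)\,e^{\langle x,G\rangle-|x|^2/2}\big].$$

The generating function of the Hermite polynomials gives

$$e^{\langle x,G\rangle-|x|^2/2}=\sum_{r\ge0}\frac{|x|^r}{r!}\,\mathrm{He}_r\Big(\frac{\langle x,G\rangle}{|x|}\Big).$$

The $r$th term is a homogeneous polynomial of degree $r$ in $x$. For fixed $x$, the terms are orthogonal, with second moments $|x|^{2r}/r!$.

Keeping the terms with $r\le d$ in the expression for $\phi$ defines a polynomial $p$ of degree at most $d$. For $|x|^2\le nS$, the Cauchy–Schwarz inequality gives

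$$|\phi(x)-p(x)|^2\le\sum_{r>d}\Big(\frac{enS}{r}\Big)^r\le2^{-d}\le\frac1{256}. \tag{5}$$

Eavesdropper $j$ knows $Z_j^n/h_j=x+t_jG_1$, where the numbers $t_j=1/h_j$ are distinct. Since $t\mapsto p(x+tG_1)$ has degree at most $d$,

$$p(x)=\sum_{j=1}^{d+1}\lambda_j\,p(Z_j^n/h_j),\qquad\lambda_j=\prod_{l\ne j}\frac{t_l}{t_l-t_j}.$$

This identity is exact, so (5) is needed only at the codeword.

Put $w=\lceil\log(d+1)\rceil+3$. Each eavesdropper rounds its term to the nearest multiple of $2^{-w}$. The running sum is passed along a chain *modulo 2*. This takes $w+1$ bits per link, however large the terms are. The total rounding error is at most $1/16$, so the last eavesdropper knows $\phi(x)$ modulo 2 to within $1/8$.

It outputs whichever of 0 and 1 is nearer on the circle $\mathbb R/2\mathbb Z$. The output is correct whenever $|\phi(X^n)-M_1|<3/8$. Moreover, $\mathbb E|\phi(X^n)-M_1|$ is the legitimate receiver's error probability on this bit, which is at most $P_e$. Markov's inequality proves (a).

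For (b), form $\lceil\log n\rceil$ disjoint teams of $d+1$ eavesdroppers. Each team recovers its own $\lfloor cn/\log n\rfloor$ message bits and forwards them to one further eavesdropper. For a small enough constant $c>0$, there are enough message bits and the load is at most $nC$. The message bits are independent, so each forwarded bit contributes at least $1-H_2(3P_e)$ to the leakage for large $n$. ∎

We next turn to independent noises. For $s\ge S_e$, define

$$E(s)=\frac{\log e}{2}\min_{\sigma>0}\Big[(\sigma\sqrt s-\sqrt{S_e})^2+\sigma^2-1-2\ln\sigma\Big]. \tag{6}$$

This is the least divergence per symbol at which an eavesdropper's channel behaves like a Gaussian channel of signal-to-noise ratio $s$.

**Theorem 3.** Suppose $G_1,\dots,G_k$ are independent, all gains equal $h$, and $k=\lceil2^{n\kappa}\rceil$. Let $0<C<C_0$, and put

$$s_C=(1+S)2^{-2C}-1,\qquad\kappa^*=E(s_C).$$

The secrecy capacity against protocols of load at most $nC$ is

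$$\begin{cases}C_0-C,&0<\kappa<\kappa^*,\\0,&\kappa>\kappa^*.\end{cases}$$

The same values hold if leakage $o(n)$ is tolerated.

*Proof:* We begin with two tools.

*Rejection sampling:* Suppose $P\ll Q$ and $\epsilon=P(dP/dQ>B)\le1/2$. Draw $\lceil2nB\rceil$ independent samples from $Q$. Accept each with probability $B^{-1}dP/dQ$ if this is at most 1, and reject it otherwise. Select the first accepted sample, or the first sample if none is accepted. Each trial succeeds with probability $(1-\epsilon)/B$, so the selected sample has a law within $\epsilon+e^{-n}$ of $P$. The list of samples does not depend on $P$.

*A tilted channel:* For $s>S_e$, the minimizer in (6) lies in $(0,1)$ and satisfies $(1+s)\sigma^2-1=\sigma\sqrt{sS_e}$. Put

$$\alpha=\frac{\sqrt s}{\sigma\sqrt{S_e}}>1,\qquad\nu=(1+s)\sigma^2,\qquad a=\sigma\sqrt{s/S}.$$

Direct calculation gives

$$\alpha-\frac{\alpha-1}{\nu}=\frac1{\sigma^2},\qquad a=\alpha h\sigma^2,\qquad E'(s)=\Big(1-\frac1\alpha\Big)\theta'(s). \tag{7}$$

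Thus $E$ and $\theta-E$ are strictly increasing. Also, $E$ is continuous and $E(S_e)=0$.

For scalar $x$, let $W_x=\mathcal N(hx,1)$, $\widetilde W_x=\mathcal N(ax,\sigma^2)$ and $Q=\mathcal N(0,\nu)$. By (7), their densities satisfy $W_x^\alpha Q^{1-\alpha}=c(x)\widetilde W_x$, where

$$\log c(x)=(\alpha-1)D(\widetilde W_x\|Q)-\alpha D(\widetilde W_x\|W_x).$$

This is affine in $x^2$, with slope $\frac{\log e}2\alpha h^2(\alpha\sigma^2-1)>0$. At $x^2=S$, the two divergences equal $\theta(s)$ and $E(s)$.

For every vector $x$ with $|x|^2\le nS$, the $(\alpha-1)$th moment of $W_x^n/Q^n$ under $W_x^n$ is therefore at most $2^{n[(\alpha-1)\theta(s)-\alpha E(s)]}$. For $\delta>0$, Markov's inequality yields

$$W_x^n\Big(\log\frac{W_x^n}{Q^n}>n\tau(s)\Big)\le2^{-n[E(s)+(\alpha-1)\delta]},\qquad\tau(s)=\theta(s)-E(s)+\delta. \tag{8}$$

*Achievability:* Let $0<\kappa<\kappa^*$, and choose $s\in(S_e,s_C)$ with $E(s)=\kappa$. Take $\delta>0$ small enough that $\theta(s)+C+4\delta\le\theta(S)$ and $R=C_0-C-5\delta>0$. Choose $s_0\in(S_e,s)$ with $\tau(s_0)\le\theta(S_e)+2\delta$.

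As the base code, take any channel code obeying the power constraint, with $N=\lceil2^{n(\theta(S)-\delta)}\rceil$ codewords and vanishing error probability.

Fix a target $i$. Simulate each observation by an independent run of rejection sampling, using (8) at $s_0$ for eavesdropper $i$ and at $s$ for all others. Let $\xi$ collect the lists and the uniform variables used for acceptance. For every codeword, the simulated observations are jointly within

$$\epsilon_n=k2^{-n[\kappa+(\alpha-1)\delta]}+2^{-nE(s_0)}+ke^{-2n\kappa-n}$$

of the true ones, provided we lengthen each list by the constant factor $2\kappa+1$. This error is exponentially small.

Given $\xi$, each observation is determined by the selected list position $\pi_j(u)$. We have $N_j\le2^{n\tau(s)+o(n)}$ for all $j$, and $N_i\le2^{n\tau(s_0)+o(n)}$. The traffic is at most $knC$. By (3), the family $\mathcal G_{i,\xi}$ of possible view maps satisfies

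$$\log|\mathcal G_{i,\xi}|+KJ\le2^{n[\kappa+\tau(s)+C]+o(n)}+2^{n[R+\tau(s_0)+C]+o(n)}\le2^{n[\theta(S)-3\delta]+o(n)}.$$

Lemma 1 applies with $\eta=2^{-n\delta/2}$. Averaging over $\xi$ and summing over $i$, we find one $F$ with

$$\sum_i\Pr_\xi\big(F\text{ is not }\eta\text{-good for }\mathcal G_{i,\xi}\big)\le k2^{-N\eta^2}\le\eta.$$

Then (2) holds for every protocol with $\Delta=2\eta+\epsilon_n$. Letting $\delta\to0$ proves achievability.

*Converse:* We build the attacks from three steps. All estimates are uniform over $|x|^2\le nS$, and "with high probability" means with probability $1-o(1)$.

Each auxiliary task uses fresh eavesdroppers, called helpers. If polynomially many helpers hold polynomially bounded numbers, a chain computes their sum to any fixed inverse-polynomial accuracy with load $O(\log n)$. Numbers outside the allotted range are clipped, so the schedule stays fixed.

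*Step 1: Estimating the codeword coordinatewise.* For each $t$, a chain of $n^{11}$ helpers averages their values $Z_{j,t}/h$. With high probability, the results satisfy $|\hat x_t-x_t|\le n^{-4}$ for all $t$. We condition on such an $\hat x$, which is independent of the remaining eavesdroppers' noises. Each $\hat x_t$ is sent to the helpers that need it. No eavesdropper receives all of $\hat x$.

*Step 2: Finding an eavesdropper with favourable noise.* Let $s>S_e$ and $E(s)<\kappa'<\kappa$. Divide the remaining eavesdroppers into $2^{n\kappa}/\mathrm{poly}(n)$ teams, each with one *candidate* and polynomially many helpers.

A candidate with observation $z$ sends each $z_t$, to accuracy $n^{-4}$, to a helper holding $\hat x_t$. A chain returns an estimate $\hat\lambda$ of

$$\lambda=\log\big(\widetilde W_x^n(z)/W_x^n(z)\big).$$

Since $\lambda$ is a sum of quadratics in $(x_t,z_t)$, we have $|\hat\lambda-\lambda|=o(1)$ whenever $\max_t|z_t|\le n$. If this condition holds and $\hat\lambda\le n\kappa'$, the candidate raises a flag with probability $2^{\hat\lambda-n\kappa'}$. Otherwise it does not.

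Under $\widetilde W_x^n$, the variable $\lambda$ has mean at most $nE(s)$ and variance $O(n)$. So the density of observing $z$ and raising the flag is

$$(1+o(1))\,2^{-n\kappa'}\,\widetilde W_x^n(z)$$

on a set of $\widetilde W_x^n$-probability $1-o(1)$, and zero elsewhere.

The candidates are independent given $(x,\hat x)$, and $\kappa'<\kappa$. Hence some flag is raised with high probability. The observation of the first flagged candidate, divided by $a$, has a law within $o(1)$ of $\mathcal N(x,(S/s)I_n)$.

*Step 3: Using the incoming link.* Suppose an eavesdropper holds $z\sim\mathcal N(x,(S/s)I_n)$. Let $s'>s$ satisfy $\theta(s')<\theta(s)+C$. We show that, with polynomially many helpers, it can produce a vector whose law is within $o(1)$ of $\mathcal N(x,(S/s')I_n)$.

Put $v=S/(s'-s)$. Since $\theta\big(S/((1+s)v)\big)=\theta(s')-\theta(s)$, we can choose $\beta>S/(1+s)$ and $C'$ with

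$$\theta(\beta/v)<C'<C.$$

The residual $\rho=x-\frac{s}{1+s}z$ satisfies $|\rho|^2/n\le S/(1+s)+o(1)$ with high probability. Let $O$ be a uniformly random orthogonal matrix, taken from fresh common randomness. Using $\hat x$ and rounded coordinates of $z$, the helpers run $n$ chains to compute $O\rho$ with Euclidean error $o(1)$.

Split the result into $\lceil\log^2n\rceil$ nearly equal pieces, and deliver each piece to one helper. Each such helper receives $O(n/\log n)$ bits. The direction of $O\rho$ is uniform, so by Chebyshev's inequality, with high probability every piece $y$ of length $\ell$ has $|y|^2\le\ell\beta$.

The helper holding $y$ applies rejection sampling to a common random list, with

$$P=\mathcal N(y,vI_\ell),\qquad Q=\mathcal N(0,(\beta+v)I_\ell),\qquad B=2^{\ell C'}.$$

Under $P$, the log-likelihood ratio has mean at most $\ell\theta(\beta/v)$ and variance $O(\ell)$. Each piece therefore incurs an error $O(1/\ell)$, and these errors sum to $o(1)$. Sending all selected positions to the holder of $z$ takes $nC'+o(n)$ bits.

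The holder undoes the rotation and adds $\frac s{1+s}z$. Up to distance $o(1)$, it obtains $z'\sim\mathcal N(x,vI_n)$, independent of $z$. The combination $(sz+(s'-s)z')/s'$ has the required law. Including Steps 1 and 2, the load is at most $nC$ for large $n$.

*Completing the converse:* For any $\kappa>0$, let a fixed eavesdropper use Steps 1 and 3 with $s=S_e$. It simulates a Gaussian channel of signal-to-noise ratio $s'$ to within $o(1)$. By continuity of conditional entropy, a code with leakage $o(n)$ also leaks $o(n)$ over that channel. The Gaussian wiretap converse [3] gives $R\le\theta(S)-\theta(s')$. Letting $\theta(s')\uparrow\theta(S_e)+C$ yields $R\le C_0-C$.

For $\kappa>\kappa^*$, choose $s\in(s_C,S)$ with $E(s)<\kappa$. Then $\theta(S)<\theta(s)+C$. After Step 1, every candidate runs Steps 2 and 3 with $s'=S$ and applies the legitimate decoder. The first flagged candidate simulates the legitimate channel to within $o(1)$, so it errs with probability at most $P_e+o(1)$.

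Each candidate sends its flag and its first $\lfloor n\min\{R,C/3\}\rfloor$ decoded bits to a fresh helper. These helpers form a chain that passes on the first flagged string, and each receives at most $2nC/3+2$ bits. The last helper learns $\Omega(n)$ message bits whenever $R>0$. Hence no positive rate is achievable. ∎

*Remark 4.* As $C\downarrow0$, the critical exponent tends to $E(S)$. For example, let $S=10$ and $S_e=1$, so that $C_0\approx1.23$ and $E(S)\approx0.70$. With independent noises and slow links, nearly all of $C_0$ survives until there are about $2^{0.70n}$ eavesdroppers. With a common noise and distinct gains, $60n+9$ eavesdroppers leave no positive secure rate. Individual signal-to-noise ratios therefore say little about how many colluders can be tolerated.

## V. Conclusion

For a fixed memoryless channel, each bit exchanged by the eavesdroppers costs at most one secret bit, whatever the correlation among their observations. With marginals from a fixed finite family, this remains true for $o(n/\log n)$ eavesdroppers. Beyond that range, slow collusion can destroy secrecy entirely. On the Gaussian channel, linearly many eavesdroppers suffice under a common noise, whereas independent noises require exponentially many.

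Several questions remain open. A logarithmic gap separates Corollary 1 from Theorem 2. The attack in Theorem 2 uses an exactly common noise, and we have not located the threshold for partial correlation. For fixed $k$, we do not know whether traffic can be replaced by load in Theorem 1. Finally, our codes are not explicit.
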